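# Computing Local Minimizers of Linearly Perturbed Functions with the Optimal Complexity Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A modified Newton method can find a point with gradient norm at most $\epsilon$ and a *nearly* positive-semidefinite Hessian in $O(\epsilon^{-3/2})$ evaluations. We determine the cost of reaching a *positive-definite* Hessian, and hence a true local minimizer of a linearly perturbed objective. The objective is assumed to have a Lipschitz continuous Hessian on a ball of known radius, and to exceed its initial value by a known amount near the boundary.

If the method may choose a perturbation of norm $\epsilon$, then $O(\epsilon^{-3})$ evaluations suffice in every dimension. If the perturbation is an unknown Gaussian vector with standard deviation $\sigma$, then $O(n^3\sigma^{-3})$ evaluations suffice to reach a region of quadratic convergence with any fixed probability less than one. Both methods are based on a partial Cholesky factorization.

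We prove that no randomized algorithm that accesses the objective through its values and derivatives can lower the exponent 3 in either bound, even when the dimension is polylogarithmic. For random perturbations and a Lipschitz continuous $p$th derivative ($p\ge2$), the optimal exponent for the number of evaluations is $(p+1)/(p-1)$, where factors polynomial in the dimension are disregarded.

**Keywords:** Unconstrained minimization, modified Newton method, Cholesky factorization, local minimizer, smoothed analysis, lower bounds

## 1. Introduction

This paper concerns the number of evaluations needed to find a local minimizer of a smooth nonconvex function $f:\mathbb R^n\to\mathbb R$.

Moré and Sorensen [MS79] gave conditions under which the limit points of a modified Newton method satisfy the second-order necessary conditions. Forsgren, Gill and Murray [FGM93] showed that a partial Cholesky factorization provides suitable directions. Their method becomes Newton's method near a limit point whose Hessian is sufficiently positive definite, and it is motivated by the experience that most iterates have a positive-definite Hessian. These results leave open how long any method must work before that stage is reached.

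Later complexity theory usually relaxes the curvature condition. Nesterov and Polyak [NP06] obtain $\|\nabla f\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f)\ge-O(\sqrt\epsilon)$ in $O(\epsilon^{-3/2})$ iterations. Such a point need not be near a local minimizer. Stronger conclusions are available if the stationary points are assumed to be uniformly nondegenerate (see, e.g., Ge *et al.* [GHJY15]). Without such an assumption, even the computation of an accurate stationary point is PLS-complete (Hollender and Zampetakis [HZ23]).

We make no nondegeneracy assumption. Instead we allow a linear perturbation, and write
$$f_b(x)=f(x)+b^Tx .$$
There are two natural problems.

* **The perturbation is chosen.** Find $x$ with $\|\nabla f(x)\|\le\epsilon$ and $\nabla^2f(x)\succ0$. Equivalently, find a nondegenerate local minimizer of some $f_b$ with $\|b\|\le\epsilon$.
* **The perturbation is random.** Given access only to $F=f_c$, where $c$ is random, find a local minimizer of $F$ itself to arbitrary accuracy. This is smoothed analysis in the sense of Spielman and Teng [ST04], with a bound that holds with prescribed probability.

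The starting point is the origin. The following is a quantitative version of the usual assumption of a compact level set. Fix an integer $p\ge2$ and positive numbers $M$, $\Delta$ and $R$, and let $\mathcal B=\{x:\|x\|\le2R\}$. A function $F$ is *admissible* if its $p$th derivative is $M$-Lipschitz on $\mathcal B$ and
$$F(x)\ge F(0)-\Delta\ \ \text{on }\mathcal B,\qquad F(x)\ge F(0)+\Delta\ \ \text{for }R\le\|x\|\le2R. \tag{1.1}$$
A random vector $c$ is *$\sigma$-spread* if, for every $w$, the laws of $c$ and $c+w$ are within total variation distance $\|w\|/\sigma$. An example is $c\sim N(0,\sigma^2I)$. By decreasing $\sigma$ and increasing $M$ if necessary, we assume throughout that
$$\sigma R\le\Delta\le MR^{p+1}. \tag{1.2}$$

Our main result is that the complexity of the second problem is governed by
$$N_p=\Delta M^{2/(p-1)}\Big(\frac R\sigma\Big)^{q},\qquad q=\frac{p+1}{p-1}. \tag{1.3}$$
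Theorem 4.2 gives a method that needs $N_p$ evaluations, up to a factor polynomial in $n$ and the reciprocal of the failure probability, after which it converges quadratically. Theorem 4.3 and Corollary 4.4 show that $N_p^{1-\kappa}$ evaluations do not suffice for any fixed $\kappa>0$. The lower bound is for small $\sigma$, requires $R$ to exceed a constant multiple of $(\Delta/M)^{1/(p+1)}$, and holds in dimension $O(\log^2(1/\sigma))$. For $p=2$, Theorems 4.1 and 4.3 show that the first problem also has exponent 3. Thus, insisting on a semidefinite Hessian doubles the exponent of [NP06].

The number $q$ is familiar as the exponent of the curvature tolerance in regularization methods (Cartis, Gould and Toint [CGT12, CGT20]). The closest lower bounds are those of Carmon *et al.* [CDHS20] and Arjevani *et al.* [ACD+20] for approximate first- and second-order points. In their examples the dimension is at least as large as the number of evaluations, so they cannot identify an exponent when factors polynomial in $n$ are allowed. Bubeck and Mikulincer [BM20] give low-dimensional lower bounds for unperturbed first-order points. Cortild and Cartis [CC26] study smoothed complexity for convex and gradient-dominated functions.

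Several ideas used below have precedents. Revealing one piece of a function per evaluation is the standard argument used in [CDHS20]. Our nesting of scales resembles that of Klee and Minty [KM72]. Following a solution from a random problem to the given one is the strategy of Beltrán and Pardo [BP09] for polynomial systems.

Throughout, $\|\cdot\|$ is the Euclidean norm or the norm it induces on matrices and tensors, and arithmetic is exact. An *evaluation* returns the function value and the first $p$ derivatives at one point.

## 2. The perturbed modified Newton method

In this section $f$ has an $M$-Lipschitz $p$th derivative on $\mathcal B$. The method depends on a curvature threshold $\gamma>0$ and a length $\ell$, which are related by
$$M\ell^{p-1}=\gamma .$$
We always choose $\gamma\le\Delta/R^2$, so that $\ell\le R$ by (1.2).

### 2.1. Computation of the step

Let $p=2$ and $\|x\|\le R$, and write $g=\nabla f_b(x)$ and $H=\nabla^2f(x)$. Apply the partial Cholesky factorization of [FGM93] to $H-\gamma I$, and let $n_1$ be the number of accepted pivots.

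If $n_1<n$, the remaining Schur complement has the form $B_2=Y^T(H-\gamma I)Y$, where $Y$ has full column rank. Its largest diagonal $(B_2)_{kk}$ has been rejected. Hence either $(B_2)_{kk}\le0$, or $(B_2)_{kk}<|(B_2)_{ik}|$ for some $i\ne k$. Let $d$ be the unit vector along $Ye_k$ in the first case, and along $Y(e_i-\operatorname{sgn}((B_2)_{ik})e_k)$ in the second. In both cases
$$d^THd\le\gamma, \tag{2.1}$$
and $d$ does not depend on $b$. Define $s=\pm\ell d$, with the sign chosen so that $g^Ts\le0$.

If $n_1=n$, then $H\succ\gamma I$. Define
$$\lambda=(g^TH^{-1}g)^{1/2},\qquad \alpha=\min\{1,\ \ell\sqrt\gamma/(4\lambda)\},\qquad s=-\alpha H^{-1}g .$$
The pair $(x,b)$ is called *settled* if $n_1=n$ and $\lambda\le\ell\sqrt\gamma/4$.

**Lemma 2.1.** *Let $p=2$ and $\|x\|\le R$.*

*(a) If $n_1<n$, then $f_b(x)-f_b(x+s)\ge\ell|g^Td|-\frac23\gamma\ell^2$.*

*(b) If $n_1=n$ and $(x,b)$ is not settled, then $f_b(x)-f_b(x+s)\ge\gamma\ell^2/35$.*

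*(c) If $(x,b)$ is settled, then $s$ is the Newton step and $\|s\|\le\ell/4$. Newton's method started at $x$ converges to a local minimizer $x^*$ of $f_b$ with $\nabla^2f(x^*)\succeq\frac12\gamma I$. The error after $k$ steps is at most $\ell\,2^{-2^k}$.*

**Proof.** Taylor's theorem gives
$$f_b(x)-f_b(x+s)\ge-g^Ts-\tfrac12s^THs-\tfrac16M\|s\|^3 .$$
Part (a) follows from (2.1) and $M\ell=\gamma$.

In part (b) we have $s^THs=\gamma\ell^2/16$. Moreover, $-g^Ts\ge s^THs$ and $\|s\|\le\ell/4$. The decrease is therefore at least $(\frac1{32}-\frac1{384})\gamma\ell^2\ge\gamma\ell^2/35$.

In part (c), $\alpha=1$ and $\|s\|\le\lambda/\sqrt\gamma\le\ell/4$. Thus $M\|H^{-1}\|\,\|s\|\le\frac14$. By the Newton–Kantorovich theorem [OR70, Theorem 12.6.2], the iterates converge with the stated error bound to a zero $x^*$ of $\nabla f_b$ within distance $(1-1/\sqrt2)\ell$ of $x$. Over this distance the Hessian changes by less than $\gamma/2$. ∎

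Let $S(x,b)=x+s$ if this does not increase $f_b$, and let $S(x,b)=x$ otherwise. For any step rule $S$, define the *gain*
$$G(x,b)=f_b(x)-f_b(S(x,b))\ge0 .$$
The property that we need is that an unsettled pair produces a gain when $b$ is changed at random. Precisely, for $w\sim N(0,\delta^2I)$ we require
$$\Pr\big[(x,b+w)\text{ is not settled}\big]\le\beta+\frac{\mathbb E\,G(x,b+w)}{\theta}\qquad\text{for all }\|x\|\le R\text{ and all }b. \tag{2.2}$$

**Lemma 2.2.** *For $p=2$, condition (2.2) holds with $\delta=\gamma\ell$, $\beta=0$ and $\theta=\gamma\ell^2/35$.*

**Proof.** If $n_1=n$, apply Lemma 2.1(b) and Markov's inequality. If $n_1<n$, then $(g+w)^Td$ is normal with variance $\delta^2$. Whatever its mean, its absolute value is at least $\delta$ with probability greater than $0.3$. In that event Lemma 2.1(a) gives a gain of at least $\gamma\ell^2/3$. Hence $\mathbb E\,G\ge\gamma\ell^2/10\ge\theta$. ∎

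### 2.2. Computation of the step from higher derivatives

Now let $p\ge3$. Let $m_x(z)$ be the Taylor polynomial of degree $p$ of $f_b$ at $x$, plus the term $M\|z-x\|^{p+1}/(p+1)!$. For $x,z\in\mathcal B$,
$$f_b(z)\le m_x(z)\le f_b(z)+\tfrac13M\|z-x\|^{p+1}. \tag{2.3}$$
For $\|x\|\le R$, let $S(x,b)$ be a measurably chosen global minimizer of $m_x$ over $\|z-x\|\le\ell$. By (2.3), the gain is nonnegative. The pair $(x,b)$ is now called *settled* if there is a point $y$ with $\|y-x\|\le\ell/2$ such that
$$f_b(z)\ge f_b(y)+\tfrac12\gamma\|z-y\|^2\qquad\text{whenever }\|z-x\|\le\ell. \tag{2.4}$$

**Lemma 2.3.** *Let $p\ge3$ and $0<\eta<1$.*

*(a) Condition (2.2) holds with $\delta=8\sqrt n\,\gamma\ell/\eta$, $\beta=\eta/4$ and $\theta=\gamma\ell^2/24$.*

*(b) If $\|x\|\le R$ and $(x,b)$ is settled, then $y$ is a local minimizer of $f_b$ with $\nabla^2f(y)\succeq\gamma I$. If $x_0=x$ and $x_{k+1}$ minimizes $m_{x_k}$ over $\|z-x\|\le\ell$, then $\|x_k-y\|\le\ell\,2^{-2^k}$.*

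**Proof.** By Lemma A.1, with probability at least $1-\eta/4$ the function $f_{b+w}$ satisfies (2.4) for some $y$ with $r=\|y-x\|\le\ell$. If the pair is nevertheless unsettled, then $r>\ell/2$. By (2.3) and (2.4), the gain is then at least
$$\tfrac12\gamma r^2-\tfrac13Mr^{p+1}\ge\tfrac16\gamma r^2\ge\theta .$$
Markov's inequality proves (a).

In part (b), the first assertion follows from (2.4), because $y$ is interior to the ball. Let $r_k=\|x_k-y\|$. Since $f_b(x_{k+1})\le m_{x_k}(x_{k+1})\le m_{x_k}(y)$, we have $\frac12\gamma r_{k+1}^2\le\frac13Mr_k^{p+1}$. Hence $r_{k+1}/\ell\le(r_k/\ell)^{(p+1)/2}$. The result follows from $r_0/\ell\le\frac12$ and $(p+1)/2\ge2$. ∎

### 2.3. Computation of the perturbations

For $\|x\|>R$ we put $S(x,b)=x$, so that all iterates remain in $\mathcal B$.

Algorithm 2.1 lets the linear term perform a sequence of short random walks from a common base point $b$, and takes one step after each increment. One position on these walks is selected in advance. The base point is placed so that the linear term equals $c$ at that position.

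**Algorithm 2.1.** *The global phase, with parameters $\eta$ and $\delta$*

```
ρ = ησ/100;   T = ceil(ρ²/(nδ²));   J = ceil(Δ/(Rρ));
draw independent w(j,t) ~ N(0,δ²I) for j = 1:J, t = 1:T;
u(j,t) = w(j,1) + ... + w(j,t);
draw (j*,t*) uniformly from {1,...,J} × {1,...,T};
b = c − u(j*,t*);   z = 0;
for j = 1:J
   x = z;
   for t = 1:T
      if (j,t) == (j*,t*),  return x;  end
      x = S(x, b + u(j,t));
   end
   if f_b(x) < f_b(z),  z = x;  end
end
```

The vector $c$ is not needed, because $f_{b+u}(x)=F(x)+(u-u(j^*,t^*))^Tx$. Each step uses one evaluation of $F$.

**Lemma 2.4.** *Let $c$ be $\sigma$-spread, let $0<\eta<1$ and $\sqrt n\,\delta\le\rho$, and assume (2.2). Algorithm 2.1 takes at most $\eta\sigma\Delta/(25nR\delta^2)$ steps. Call a run a failure if $f_c$ is admissible and the output $\hat x$ either has $\|\hat x\|>R$ or forms an unsettled pair $(\hat x,c)$. The probability of failure is at most*
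$$\frac\eta5+\beta+\frac{1000\,nR\delta^2}{\eta\sigma\theta}. \tag{2.5}$$

**Proof.** We have $\rho^2\le n\delta^2T\le2\rho^2$, and (1.2) gives $J\le2\Delta/(R\rho)$. These inequalities give the bound on the number $JT$ of steps. They also give $\mathbb E\|u(j,t)\|\le2\rho$.

Write $u^*=u(j^*,t^*)$. Since $c=b+u^*$, failure is determined by $b$, the increments and $(j^*,t^*)$. Conditionally on the increments and $(j^*,t^*)$, the law of $b$ is within total variation distance $\|u^*\|/\sigma$ of the law of $c$. At a cost of $2\rho/\sigma$ in probability, we may therefore take $b$ to be independent of everything else and *define* $c=b+u^*$. We now fix $b$, and let both loops run to completion.

Call $b$ *good* if
$$f_b\ge f(0)-\tfrac32\Delta\ \text{ on }\mathcal B,\qquad f_b\ge f(0)+\tfrac12\Delta\ \text{ for }R\le\|x\|\le2R .$$
If $f_{b+u^*}$ is admissible and $\|u^*\|\le\Delta/(4R)$, then $b$ is good. Thus, if $b$ is not good, failure has probability at most $8R\rho/\Delta$.

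Suppose that $b$ is good. Consider walk $j$, with starting point $z_j=x_0$, iterates $x_t$, increments $w_t$, partial sums $u_t$ and gains $G_t=G(x_{t-1},b+u_t)$. Summing the identities
$$f_{b+u_t}(x_t)=f_{b+u_{t-1}}(x_{t-1})+w_t^Tx_{t-1}-G_t$$
gives
$$f_b(x_t)=f_b(z_j)+\xi_t-\sum_{i\le t}G_i,\qquad\text{where}\quad \xi_t=\sum_{i\le t}w_i^Tx_{i-1}-u_t^Tx_t. \tag{2.6}$$
The sum in $\xi_t$ is a martingale with variance at most $4R^2\delta^2T$. Together with $\|x_t\|\le2R$, this shows that $\mathbb E|\xi_t|\le8R\rho$.

By construction, $f_b(z_j)\le f(0)$. If $\|x_t\|>R$, then (2.6) forces $\xi_t\ge\Delta/2$. Therefore
$$\Pr[\,\|\hat x\|>R\,]\le16R\rho/\Delta .$$

Since $f_b(z_{j+1})\le f_b(x_T)$, identity (2.6) bounds the total gain of walk $j$ by $f_b(z_j)-f_b(z_{j+1})+\xi_T$. The expected total gain of all the walks is then at most $\frac32\Delta+8JR\rho\le10JR\rho$. At the uniformly chosen position $(j^*,t^*)$, the expected gain is at most
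$$\frac{10R\rho}{T}\le\frac{10nR\delta^2}{\rho}=\frac{1000\,nR\delta^2}{\eta\sigma}.$$
Each increment is independent of the preceding iterate and the preceding linear term. Condition (2.2) therefore bounds the probability that $\|\hat x\|\le R$ and $(\hat x,c)$ is unsettled by the last two terms of (2.5). Finally, $2\rho/\sigma+16R\rho/\Delta\le18\rho/\sigma\le\eta/5$. ∎

## 3. A family of difficult functions

A linear perturbation does not change the Hessian. We therefore construct functions that have negative curvature at *every* point outside a small hidden set. The set can be located only by discovering a long sequence of random *keys* in order. To keep the dimension small, the same variables are reused for many keys.

### 3.1. Definition of the functions

For $y\in\mathbb R^m$, let $|y|$ be the distance from $y$ to $\mathbb Z^m$. If $|y|>0$, the *radial direction* at $y$ is the unit vector pointing to $y$ from a nearest lattice point.

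Fix two smooth functions $\phi,\chi:[0,\infty)\to[0,1]$ with the following properties.

* The function $\phi$ is constant near $0$, vanishes on $[\frac14,\infty)$, and has $\phi''>0$ on $[\frac18,\frac14)$. For example, take $\phi(r)=\exp(-1/(\frac14-r))$ on that interval.
* The function $\chi$ equals $1$ on $[0,\frac18]$ and vanishes on $[\frac3{16},\infty)$.

There is an absolute constant $C_0\ge1$ such that
$$C_0\phi''\ge1+|\chi'|+|\chi''|\qquad\text{on }[\tfrac18,\tfrac3{16}]. \tag{3.1}$$

Next let $\tau=1/(128m)$. Rescale a fixed smooth bump so that it has support in $[-\tau,\tau]$, integral $1$ and values in $[0,1/\tau]$, and extend it with period $1$. Let $\omega$ be the periodic function of mean zero whose second derivative is this bump minus $1$. Then $|\omega|\le1$ and $|\omega'|\le1$. The function
$$h(y)=\frac1m\sum_{k=1}^m\omega(y_k)$$
satisfies $|h|\le1$ and $\|\nabla h\|\le1$. If $|y|\ge\frac18$ and $e$ is the radial direction, then
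$$e^T\nabla^2h(y)\,e\le\frac1m\Big(-1+m\cdot\frac1\tau\cdot\frac{\tau^2}{|y|^2}\Big)\le-\frac1{2m}. \tag{3.2}$$

Fix an integer $K\ge2$, and put $Q=12C_0K$ and $A_j=Q^j$. An *instance of level $j$* is a random pair of functions $(\psi,D)$. At level $0$ there are no variables, $\psi=0$ and $D=1$.

At level $j\ge1$, the variables are $K$ new blocks $y_1,\dots,y_K\in\mathbb R^m$, together with the variables $z$ of the lower levels. Draw independent keys $v_1,\dots,v_K$ uniformly from $[0,1)^m$. Draw also $K$ independent instances $(\psi^{(i)},D^{(i)})$ of level $j-1$, all in the same variables $z$. With the abbreviations
$$\phi_i=\phi(|y_i-v_i|),\quad\chi_i=\chi(|y_i-v_i|),\quad h_i=h(y_i-v_i),\quad\pi_i=\chi_1\cdots\chi_{i-1}(1-\chi_i),$$
define $D=\chi_1\cdots\chi_K$ and
$$\psi=-A_j\sum_{i=1}^K\phi_i+\sum_{i=1}^K\pi_i\Big(\psi^{(i)}(z)+\frac{A_{j-1}}{2C_0}D^{(i)}(z)\,h_i\Big). \tag{3.3}$$
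A point is *finished* for this instance if $|y_i-v_i|\le\frac18$ for all $i$. Then $D=1$. At level $0$ every point counts as finished.

The weights $\pi_i$ select the first block that has not reached its key. The term $h_i$, which discloses that key, is switched on by solving the corresponding instance of the next lower level.

**Lemma 3.1.** *An instance of level $j$ satisfies $|\psi|\le2KA_j$. Moreover, there is a number $Z=C_pKm$, with $C_p$ depending only on $p$, such that*
$$|\partial^\alpha\psi|\le3A_lZ^{|\alpha|}\qquad(1\le|\alpha|\le p+1),$$
*where $l$ is the lowest level of a variable that occurs in the multi-index $\alpha$.*

**Proof.** The $\pi_i$ are nonnegative and their sum is at most $1$. By induction, $|\psi|\le KA_j+3KA_{j-1}\le2KA_j$.

The partial derivatives of $\phi_i$ and $\chi_i$ of order at most $p+1$ are bounded independently of $m$, and $|\omega^{(k)}|=O(m^{k-1})$ for $k\ge1$. Hence $C_p$ can be chosen so that each of
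$$\sum_i|\partial^\alpha\pi_i|,\qquad\sum_i|\partial^\alpha(\pi_ih_i)|,\qquad|\partial^\alpha D|$$
is at most $Z^{|\alpha|}$ for $0\le|\alpha|\le p+1$, and so that the same bound holds for $\sum_i|\partial^\alpha\phi_i|$ when $\alpha\neq0$.

If $l=j$, then (3.3) gives $|\partial^\alpha\psi|\le(A_j+3KA_{j-1})Z^{|\alpha|}\le2A_lZ^{|\alpha|}$. If $l=j-1$, the terms in $\psi^{(i)}$ contribute at most $2A_lZ^{|\alpha|}$ by the previous case, and those in $D^{(i)}$ contribute at most $A_lZ^{|\alpha|}$. If $l<j-1$, only the terms in $\psi^{(i)}$ remain, because $D^{(i)}$ depends only on variables of level $j-1$. The bound is then inherited. ∎

### 3.2. Negative curvature

**Lemma 3.2.** *Let $(\psi,D)$ have level $j\ge1$, and let $|t|\le A_j/(2C_0)$. At every unfinished point there is a unit direction, contained in the variables of a single level $l\le j$, along which the second derivative of $\psi+tD$ is at most $-A_{l-1}/(4C_0m)$.*

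**Proof.** We use induction on $j$. Let $i$ be the first index with $r=|y_i-v_i|>\frac18$, and let $e$ be the radial direction at $y_i-v_i$. Then $\chi_1=\dots=\chi_{i-1}=1$. Put $a=A_{j-1}/(2C_0)$.

Suppose first that $r\le\frac3{16}$. As a function of $y_i$ alone,
$$\psi+tD=\text{const}-A_j\phi_i+\chi_iU+(1-\chi_i)\big(\psi^{(i)}+aD^{(i)}h_i\big).$$
Here $U$ collects the terms with index greater than $i$ and the term $tD$. It does not depend on $y_i$, and $|U|\le3KA_{j-1}+|t|$. The last factor in the display is at most $3KA_{j-1}$ in magnitude. By (3.2), the term containing the second derivative of $h_i$ is nonpositive. The second derivative along $e$ is therefore at most
$$-A_j\phi''(r)+\big(|\chi'(r)|+|\chi''(r)|\big)\big(6KA_{j-1}+|t|\big).$$
Since $6KA_{j-1}+|t|\le A_j/C_0$, inequality (3.1) bounds this by $-A_j/C_0$, which suffices.

Suppose next that $r>\frac3{16}$. Then $\chi_i$ vanishes nearby. Locally, as a function of $(y_i,z)$,
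$$\psi+tD=\text{const}-A_j\phi_i+\psi^{(i)}(z)+ah_iD^{(i)}(z).$$
If $z$ is unfinished for instance $i$, apply the induction hypothesis with $ah_i$ in place of $t$. This is permitted because $|ah_i|\le A_{j-1}/(2C_0)$. Otherwise $D^{(i)}(z)=1$, as is always the case when $j=1$. Then $\phi''(r)\ge0$ and (3.2) show that the second derivative along $e$ is at most $-a/(2m)=-A_{j-1}/(4C_0m)$. ∎

### 3.3. The information in an evaluation

Number all keys of an instance recursively: first those of its first subinstance, then $v_1$, then those of its second subinstance, then $v_2$, and so on. An instance of level $L$ has $N=K+K^2+\dots+K^L$ keys, the last being its own $v_K$. A point *touches* a key $v$ if the block $y$ to which that key belongs satisfies $|y-v|\le\frac14$.

**Lemma 3.3.** *Suppose that a randomized algorithm obtains $\psi$ and all its derivatives at no more than $N-1$ adaptively chosen points. Its output touches key $N$ with probability at most $N^22^{-m}$.*

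**Proof.** Expand the recursion (3.3) completely. We claim that, for $\mu\ge2$, the function $h$ associated with key $\mu$ is multiplied by the function $\chi$ associated with key $\mu-1$.

If key $\mu$ has level at least $2$, then key $\mu-1$ is the last key of its subinstance, and the required factor occurs in $D^{(i)}$. If key $\mu$ has level $1$, consider the smallest instance that contains both keys. There key $\mu-1$ is some $v_{i-1}$, and key $\mu$ is either $v_i$ or the first key of subinstance $i$. The required factor then occurs in $\pi_i$. This proves the claim.

Let $\psi_\nu$ be obtained from $\psi$ by replacing with zero the functions $\phi$ and $\chi$ of all keys numbered $\nu$ or higher. By the claim, $\psi_\nu$ depends only on keys $1,\dots,\nu$. Moreover, $\psi_\nu=\psi$ near any point that touches no key numbered $\nu$ or higher.

Fix the random choices of the algorithm. Add dummy queries if necessary, so that the output can be regarded as query $N$. Simulate the algorithm by answering query $\nu$ with $\psi_\nu$. The simulated query $\nu$ depends only on keys $1,\dots,\nu-1$. It touches any given key $\mu\ge\nu$ with probability equal to the volume of a ball of radius $\frac14$, which is at most $2^{-m}$. There are at most $N^2$ such events. If none occurs, the true run coincides with the simulation, and its output does not touch key $N$. ∎

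## 4. Theoretical results

We begin with a chosen perturbation. The argument is elementary, and amounts to applying a negative-curvature method to $f$ minus a small convex quadratic.

**Theorem 4.1.** *Let $p=2$, let $f$ be admissible with $\Delta\le MR^3$, and let $0<\epsilon\le\Delta/(4R)$. A deterministic method that takes at most $2000\,M^2\Delta R^3/\epsilon^3$ of the steps of Section 2.1 finds a point $x$ with*
$$\|\nabla f(x)\|\le\epsilon\qquad\text{and}\qquad\nabla^2f(x)\succeq\frac{\epsilon}{4R}I .$$

**Proof.** Let $\gamma=\epsilon/(3R)$ and start at $x=0$. In each iteration put $b=-2\gamma x$ and replace $x$ by $x+s$. Stop after the first step that is taken from a settled pair.

The function $\tilde f(x)=f(x)-\gamma\|x\|^2$ satisfies
$$\tilde f(x)-\tilde f(x+s)=f_b(x)-f_b(x+s)+\gamma\|s\|^2 .$$
By Lemma 2.1(a) and (b), a step from an unsettled pair with $\|x\|<R$ decreases $\tilde f$ by at least $\gamma\ell^2/35$. The new point lies in $\mathcal B$ and satisfies $f\le f(0)+4\gamma R^2<f(0)+\Delta$. By (1.1), its norm is again less than $R$.

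On this ball $\tilde f\ge f(0)-2\Delta$. Hence there are at most $70\Delta/(\gamma\ell^2)=1890\,M^2\Delta R^3/\epsilon^3$ unsettled steps. The final step fits within the stated bound, because $M^2\Delta R^3/\epsilon^3\ge1$.

That step is a Newton step for $f_b$ of length at most $\ell/4$. Consequently
$$\|\nabla f(x+s)\|\le\|b\|+\tfrac12M\|s\|^2\le2\gamma R+\tfrac1{32}\gamma\ell\le\epsilon,$$
and $\nabla^2f(x+s)\succeq\frac34\gamma I$. ∎

The same exponent can be attained when the perturbation is not under the control of the method.

**Theorem 4.2.** *Let $p\ge2$ and $0<\eta<1$, and assume (1.2). Let $f$ have an $M$-Lipschitz $p$th derivative on $\mathcal B$, and let $F=f_c$, where $c$ is $\sigma$-spread. Run Algorithm 2.1 with*
$$\gamma=\frac{\eta^2\sigma}{10^5\,nR}\quad(p=2),\qquad\qquad\gamma=\frac{\eta^4\sigma}{10^7\,n^2R}\quad(p\ge3),$$
*and with $\delta$ from Lemma 2.2 or Lemma 2.3. The number of evaluations is at most $Cn^3\eta^{-7}N_2$ for $p=2$, and at most $Cn^4\eta^{-9}N_p$ for $p\ge3$, where $C$ is an absolute constant.*

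*With probability at least $1-\eta$, over $c$ and the choices of the algorithm, either $F$ is not admissible or the following holds. The local iteration of Lemma 2.1(c) or Lemma 2.3(b), started at the output, converges to a local minimizer $x^*$ of $F$ with $\nabla^2F(x^*)\succeq\frac12\gamma I$. Its error after $k$ further steps is at most $R\,2^{-2^k}$.*

**Proof.** In both cases $\gamma\le\Delta/R^2$. Thus $\ell\le R$, from which $\sqrt n\,\delta\le\rho$ follows.

For $p=2$ we have $\delta^2/\theta=35\gamma$, and (2.5) equals $(0.2+0.35)\eta$. Lemma 2.4 bounds the number of steps by $4000\Delta/(\eta\gamma\ell^2)$.

For $p\ge3$ we have $\delta^2/\theta=1536\,n\gamma/\eta^2$, and (2.5) is at most $(0.2+0.25+0.16)\eta$. The number of steps is at most $6250\Delta/(\eta\gamma\ell^2)$.

Since $1/(\gamma\ell^2)=M^{2/(p-1)}\gamma^{-q}$, with $q=3$ for $p=2$ and $q\le2$ for $p\ge3$, the stated counts follow. The assertions about convergence are Lemmas 2.1(c) and 2.3(b). ∎

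The next theorem shows that neither exponent can be lowered. Rescaling $x$ and $f$ allows us to take $M=\Delta=1$.

**Theorem 4.3.** *Let $p\ge2$, $0<\kappa<1$ and $M=\Delta=1$. There is a constant $R_p\ge1$ depending on $p$, and there are constants $\Lambda_0$ and $C$ depending on $p$ and $\kappa$, with the following property. Suppose that $R\ge R_p$, $0<\epsilon\le1/(4R)$ and $\Lambda=R/\epsilon\ge\Lambda_0$. Then there is a random function $f$ on $\mathbb R^n$, with $n\le C\log^2\Lambda$, such that:*

*(a) $f_b$ is admissible whenever $\|b\|\le\epsilon$;*

*(b) any randomized algorithm that makes at most $\Lambda^{q-\kappa}$ evaluations has probability at most $1/\Lambda$ of returning a point within distance $\Lambda^{-\kappa}$ of the set*
$$X=\Big\{x\in\mathbb R^n:\ \|\nabla f(x)\|\le\epsilon,\ \ \nabla^2f(x)\succeq-\frac\epsilon RI\Big\}.$$

*The set $X$ contains every local minimizer of every $f_b$ with $\|b\|\le\epsilon$.*

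**Proof.** Choose a constant $K\ge2$ so large that $\log K/\log Q\ge1-\kappa/(4q)$. Define
$$m=\lceil7\log_2\Lambda\rceil,\qquad L=\lfloor(q-\tfrac\kappa2)\log_Q\Lambda\rfloor,\qquad n=LKm,\qquad E=\Lambda^{-q+\kappa/4}.$$
Then $n=O(\log^2\Lambda)$ and
$$\Lambda^{-\kappa/4}/Q\le EA_L\le\Lambda^{-\kappa/4}. \tag{4.1}$$
Below, $\Pi$ denotes any positive factor bounded by a fixed power of $\log\Lambda$, and $\Lambda$ is assumed to be large.

Let $\psi$ be an instance of level $L$, and partition $x$ by level into $x^{(1)},\dots,x^{(L)}$. Put
$$r_l=2Z\sqrt n\,(EA_l)^{1/(p+1)},\qquad\gamma_l=\frac{EA_{l-1}}{8C_0m\,r_l^2},\qquad\Psi(x)=E\,\psi\Big(\frac{x^{(1)}}{r_1},\dots,\frac{x^{(L)}}{r_L}\Big).$$
Both $r_l$ and $\gamma_l$ increase with $l$, and
$$\gamma_1\ge E^{1/q}/\Pi=\frac\epsilon R\,\Lambda^{\kappa/(4q)}/\Pi,\qquad 8\Lambda^{-\kappa}\le r_L\le\Pi\,\Lambda^{-\kappa/(4p+4)}. \tag{4.2}$$

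Next let
$$V(x)=a_pR^{p+1}\max\{\|x/R\|^2-\tfrac14,\,0\}^{p+1}.$$
On $\mathcal B$, the Lipschitz constant of the $p$th derivative of $V/a_p$ is bounded independently of $n$ and $R$. Choose $a_p>0$ so that the constant for $V$ is at most $\frac12$. Then choose $R_p$ so that $V(x)\ge2$ whenever $\|x\|\ge R\ge R_p$. The required function is
$$f(x)=\Psi(x)+\frac12\sum_{l=1}^L\gamma_l\|x^{(l)}\|^2+V(x).$$

We first prove (a). By Lemma 3.1, a partial derivative of $\Psi$ of order $p+1$ with lowest level $l$ has magnitude at most
$$3EA_l(Z/r_l)^{p+1}=3(2\sqrt n)^{-(p+1)}.$$
The derivative tensor therefore has norm at most $3\cdot2^{-(p+1)}<\frac12$, and the $p$th derivative of $f$ is $1$-Lipschitz on $\mathcal B$. Also, $|\Psi|\le2KEA_L\le\frac14$ by (4.1), and $|b^Tx|\le\frac12$ on $\mathcal B$. Hence $f_b(x)-f_b(0)\ge V(x)-1$ on $\mathcal B$, which gives (1.1).

Now let $x\in X$. We show that the corresponding point is finished. Since $\nabla V(x)=\mu x$ for some $\mu\ge0$, the level-$l$ part of $\nabla f(x)$ is $\nabla_l\Psi(x)+(\gamma_l+\mu)x^{(l)}$. Lemma 3.1 gives
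$$\|\nabla_l\Psi\|\le3Z\sqrt n\,EA_l/r_l\le\Pi\,\gamma_lr_l .$$
It follows that $\|x^{(l)}\|\le\epsilon/\gamma_1+\Pi r_L$ for every $l$. By (4.2), $\|x\|<R/2$, so $V$ vanishes near $x$.

If the point were unfinished, Lemma 3.2 with $t=0$ would give a unit direction in some level $l$ along which $\Psi$ has curvature at most $-2\gamma_l$. The curvature of $f$ would be at most $-\gamma_l\le-\gamma_1<-\epsilon/R$. This contradicts $x\in X$.

Finally, $f-\Psi$ does not depend on the keys, so an evaluation of $f$ can be simulated by one of $\psi$. The number $N$ of keys satisfies
$$\Lambda^{q-\kappa}+1\le\Lambda^{q-3\kappa/4}/K\le K^L\le N\le Q^L\le\Lambda^3 .$$
By Lemma 3.3, the output touches the last key with probability at most $\Lambda^62^{-m}\le1/\Lambda$. If it does not touch that key, its distance from every finished point exceeds $r_L/8\ge\Lambda^{-\kappa}$. This proves (b). ∎

**Corollary 4.4.** *Let $p\ge2$, $0<\kappa<1$, $M=\Delta=1$ and $R_p\le R\le\sigma^{\kappa-1}$, where $\sigma$ is sufficiently small in terms of $p$ and $\kappa$. There is a dimension $n=O(\log^2(1/\sigma))$ for which the following holds. For every randomized algorithm that makes at most $N_p^{1-\kappa}$ evaluations, there is a function $f$ such that, with probability at least $0.99$ over $c\sim N(0,\sigma^2I)$ and the choices of the algorithm, $f_c$ is admissible and the output is farther than $\sigma^\kappa$ from every local minimizer of $f_c$. This remains true if the algorithm is told $c$.*

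**Proof.** Apply Theorem 4.3 with $\epsilon=\sigma^{1-\kappa/2}$ and with $\kappa/2$ in place of $\kappa$. We have $\epsilon R\le\sigma^{\kappa/2}\le\frac14$ and $(R/\sigma)^{1-\kappa/2}\le\Lambda\le\sigma^{-2}$. Consequently $\Lambda^{q-\kappa/2}\ge N_p^{1-\kappa}$ and $\Lambda^{-\kappa/2}\ge\sigma^\kappa$.

By Markov's inequality, $\Pr[\|c\|>\epsilon]\le n\sigma^\kappa$. Since $c$ is independent of the keys, it may be regarded as part of the algorithm's randomness. For the random $f$ of Theorem 4.3, the conclusion thus holds with probability at least $1-1/\Lambda-n\sigma^\kappa\ge0.99$. It therefore holds for some fixed choice of the keys. ∎

## 5. Discussion

The guarantee in [FGM93] for the ratio of the computed curvature to the smallest eigenvalue deteriorates like $4^{-n_1}$. This ratio plays no part here. Once the factorization is applied to $H-\gamma I$, only (2.1) is needed, and $d$ may even have positive curvature. The decrease along $d$ is supplied by the change in the linear term. Each step for $p=2$ costs one partial factorization and, if that runs to completion, one Cholesky factorization of $H$.

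The lower bound is not tied to Gaussian or even to linear perturbations. Suppose that an added function is independent of the keys, and that on $\mathcal B$ it has gradient norm at most $\epsilon$ and Hessian at most $(\epsilon/R)I$. Every local minimizer of the sum in the interior of $\mathcal B$ then lies in the set $X$ of Theorem 4.3.

The results have several limitations. The lower bound loses an arbitrarily small power, and we do not claim that the powers of $n$ and $\eta$ in Theorem 4.2 are optimal. That theorem does not bound the expected number of evaluations needed to succeed. The methods use the constants $M$, $\Delta$, $R$ and $\sigma$, and the numerical factors are far from practical. For $p\ge3$, each step requires the global minimization of a model over a ball, so the result concerns evaluations only.

## 6. Summary

For functions with a Lipschitz continuous Hessian that satisfy (1.1), the number of evaluations needed to reach a nondegenerate local minimizer under a linear perturbation has optimal exponent 3 in the reciprocal of the size of the perturbation. This holds both for a chosen perturbation and, up to factors polynomial in the dimension and with fixed failure probability, for a Gaussian one. In both cases the exponent is attained by a modified Newton method based on a partial Cholesky factorization. With a Lipschitz continuous $p$th derivative, the optimal exponent for a Gaussian perturbation is $(p+1)/(p-1)$.

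## A. Quadratic growth under a random linear term

The proof of the following lemma uses the sliding-paraboloid argument from the theory of elliptic equations (see, e.g., Savin [Sav07]).

**Lemma A.1.** *Let $\varphi$ be continuous on the ball $\|z\|\le\ell$ in $\mathbb R^n$. Let $w\sim N(0,\delta^2I)$ and $a=\gamma\ell/\delta$. With probability at least $1-a\sqrt n-a^2/2$, there is a point $y$ in the ball such that*
$$\varphi(z)+w^Tz\ge\varphi(y)+w^Ty+\tfrac12\gamma\|z-y\|^2\qquad\text{for all }\|z\|\le\ell. \tag{A.1}$$

**Proof.** Let $\Omega$ be the set of $w$ for which such a point exists. This set is closed, and the point $y=y(w)$ is unique. Define $\Phi(w)=w+\gamma y(w)$ on $\Omega$.

Adding the inequalities (A.1) for two vectors $w,w'\in\Omega$ gives $(w-w')^T(y-y')\le-\gamma\|y-y'\|^2$. Hence $\|\Phi(w)-\Phi(w')\|\le\|w-w'\|$.

The map $\Phi$ is onto $\mathbb R^n$. Indeed, given $v$, let $y$ minimize $\varphi(z)+v^Tz-\frac12\gamma\|z\|^2$ over the ball. Rearranging this minimality gives (A.1) for $w=v-\gamma y$.

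A nonexpansive map does not increase volume. Therefore $\int_\Omega k(\Phi(w))\,dw\ge\int_{\mathbb R^n}k(v)\,dv$ for every continuous $k\ge0$. Take
$$k(v)=(2\pi\delta^2)^{-n/2}\exp\big(-(\|v\|+\gamma\ell)^2/(2\delta^2)\big).$$
Since $\|w\|\le\|\Phi(w)\|+\gamma\ell$, the normal density at $w$ is at least $k(\Phi(w))$. With $\zeta\sim N(0,I)$, we obtain
$$\Pr[w\in\Omega]\ge\mathbb E\exp\big(-a\|\zeta\|-a^2/2\big)\ge1-a\sqrt n-a^2/2 .\qquad∎$$
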